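# A critical dimension for the rate $1/m$ in coefficient-based regularized regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Lv proved that least-squares regression with an $l^q$ coefficient regularizer ($1\le q\le2$) and a smooth kernel learns every function of the reproducing kernel Hilbert space at a rate arbitrarily close to $O(m^{-1})$. We determine when $O(m^{-1})$ itself is attained. We work on $[0,1]^n$ with an input density bounded above and below, bounded nondegenerate noise, a nonzero regression function in that space, and a class of smooth translation invariant kernels containing the Gaussian. An oracle may choose the regularization parameter, subject only to a polynomial lower bound. The rate $O(m^{-1})$ holds if and only if $q=1$, the regression function is a finite combination of kernel sections, and $n+j\le4$ at each centre, where $j$ counts the facets of the cube containing that centre. In particular it never holds for $n\ge5$. For the Gaussian kernel, the error has exact order $m^{-1}(\log m/\log\log m)^n$ whenever $q>1$, and also for all remaining finite combinations when $q=1$.

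**Keywords:** Data dependent hypothesis spaces; $l^q$-regularizer; Lower bounds; Critical dimension; Learning rates

## 1. Introduction

This paper concerns the limits of coefficient-based regularization with a fixed smooth kernel. Let $X=[0,1]^n$ and let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. For $1\le q\le2$ and $\eta>0$, the algorithm is

$$f_{\mathbf z}=\sum_{i=1}^m\alpha_iK_{x_i},\qquad \alpha=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{k=1}^m\Big(y_k-\sum_{i=1}^m\alpha_iK(x_i,x_k)\Big)^2+\eta\sum_{i=1}^m|\alpha_i|^q\Big\}.\tag{1.1}$$

The following assumption is in force throughout.

**Assumption 1.** The density of $\rho_X$ lies between two positive constants. Almost surely $|y|\le M$ and $\operatorname{Var}(y|x)\ge\sigma^2>0$. Finally, $f_\rho\in\mathcal H_K$ and $f_\rho\ne0$.

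Let $\pi_M(f)=\max\{-M,\min\{M,f\}\}$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. Feng and Lv [1, Theorem 1] showed that for $K\in C^\infty$, $f_\rho\in\mathcal H_K$ and any $\varepsilon>0$, taking $\eta$ to be a suitable power of $1/m$ gives

$$\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le C\log(2/\delta)\,m^{\varepsilon-1}\tag{1.2}$$

with confidence $1-\delta$, for every $q\in[1,2]$. Related upper bounds appear in [2–4], and [5,6] give settings in which all $q$ share the same almost optimal rate.

We ask when (1.2) holds with $\varepsilon=0$. A minimax bound cannot answer this, since it says nothing about an individual regression function. To make our lower bounds independent of the tuning rule, we fix an arbitrary $A\ge2$ and study

$$\mathcal R_m=\inf_{\eta\ge m^{-A}}\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2 .$$

The infimum is taken after the sample is seen, with knowledge of $\rho$. The answer is governed by the following index.

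**Definition 1.** For $t=(t^1,\dots,t^n)\in X$, let $J(t)=\{k:t^k\in\{0,1\}\}$ and $d(t)=n+|J(t)|$. If $f_\rho=\sum_{l=1}^sa_lK_{t_l}$ with distinct $t_l\in X$ and nonzero $a_l$, put $d(f_\rho)=\max_ld(t_l)$. If there is no such finite expansion, put $d(f_\rho)=\infty$.

For our kernels the expansion is unique when it exists. If all centres are interior, then $d(f_\rho)=n$. Here is the Gaussian case of our main result, Theorem 2.

**Theorem 1.** *Let $K(x,x')=e^{-\beta|x-x'|^2}$ with $\beta>0$ fixed, and let Assumption 1 hold.*

*(a) If $q=1$ and $d(f_\rho)\le4$, take $\eta=m^{-1/2}$. For all $m$ and $0<\delta<1$, with confidence $1-\delta$,*
$$\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le C\log(2/\delta)\,m^{-1},$$
*where $C$ does not depend on $m$ or $\delta$.*

*(b) In every other case with $1\le q\le 2$, $m\mathcal R_m\to\infty$ in probability.*

*(c) If $1<q\le2$, or if $q=1$ and $5\le d(f_\rho)<\infty$, then*
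$$\mathcal R_m\asymp\frac1m\Big(\frac{\log m}{\log\log m}\Big)^n .$$
*That is, the ratio of the two sides is bounded in probability, and it exceeds a positive constant with probability tending to one.*

For example, the $l^1$ scheme learns a single Gaussian bump centred inside the cube at the rate $1/m$ when $n\le4$. When $n\ge5$, it learns this bump no faster than the rate it guarantees for every element of $\mathcal H_K$.

Section 2 contains the error analysis. Section 3 derives the learning rates for a general class of kernels and then proves Theorem 1. Section 4 compares the results with earlier work.

## 2. Error analysis

The letters $C,c$ denote positive constants that may depend on $K,\rho,q,A$, but not on $m,\delta,\eta$ or the sample. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$.

On $\mathbb R^m$ we use $\langle g,g'\rangle_m=\frac1m\sum g_ig_i'$, $\|g\|_{p,m}=(\frac1m\sum|g_i|^p)^{1/p}$ and $\|\cdot\|_m=\|\cdot\|_{2,m}$. In these expressions a function stands for its vector of values on $\mathbf x=(x_i)$. The norms $\|\alpha\|_p$ are not normalized. Put
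$$Tg=\frac1m\sum_ig_iK_{x_i},\qquad\text{so that}\qquad\langle Tg,f\rangle_K=\langle g,f\rangle_m,\quad\|Tg\|_K\le\kappa\|g\|_{1,m}.$$

Let $L_Kw=\int K_xw(x)\,d\rho_X$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and set
$$N(\lambda)=\#\{j:\lambda_j\ge\lambda\}\le\kappa^2/\lambda .$$
The matrix $\mathbb K=T^*T=(K(x_i,x_j)/m)_{i,j}$ and the operator $L_{\mathbf x}=TT^*$ have the same nonzero eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$.

### 2.1. On the kernel

From now on the kernel satisfies the following condition.

**Assumption 2.** $K(x,x')=\int_{\mathbb R^n}e^{i\zeta\cdot(x-x')}S(\zeta)\,d\zeta$, where $S$ is even, positive, continuous, and decays faster than every power of $|\zeta|$. Moreover $S(\zeta+\theta)\ge cS(\zeta)^2$ whenever $|\theta|\le1$.

Gaussian kernels qualify because $|\zeta+\theta|^2\le2|\zeta|^2+2$. So do the inverse multiquadrics $(1+|x-x'|^2)^{-b}$ with $b>n/2$, for which $S(\zeta)\asymp(1+|\zeta|)^{b-(n+1)/2}e^{-|\zeta|}$.

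Let $\Pi_D$ be the polynomials of degree at most $D$ in each variable. Let $\mathcal N_2$ denote the $l^2$-empirical covering number, maximized over all finite samples.

**Lemma 1.** *(a) For $f\in\mathcal H_K$ and $k,D\ge1$,*
$$\|f\|_{C^k}\le C_k\|f\|_K,\qquad\inf_{p\in\Pi_D}\|f-p\|_\infty\le C_kD^{-k}\|f\|_K,\qquad\|f\|_{C^2}\le C\|f\|_\rho^{1/2}\|f\|_K^{1/2}.$$
*Also $\sum_j\lambda_j^{1/2}\le C$ and $\sum_j\hat\lambda_j^{1/2}\le C$, and the unit ball $B_1$ of $\mathcal H_K$ satisfies $\log\mathcal N_2(B_1,\varepsilon)\le C/\varepsilon$.*

*(b) The range of $L_K$ is dense in $C^2(X)$. Consequently the sections $K_x$ are linearly independent, and $N(\lambda)\to\infty$ as $\lambda\to0$.*

*(c) For each real trigonometric polynomial $\omega$ there are $C_\omega,b_\omega>0$ with the following property. If $\|v\|_K\le1$ and $0<\varepsilon\le1$, then some $w$ satisfies*
$$\|\omega v-L_Kw\|_{C^2}\le\varepsilon,\qquad\|w\|_\rho\le C_\omega\varepsilon^{-b_\omega}.$$

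**Proof.** The elements of $\mathcal H_K$ are the restrictions to $X$ of real functions $f=\int e^{i\zeta\cdot x}F(\zeta)\,d\zeta$, with $\|f\|_K^2=\min\int|F|^2/S$ over such representations.

(a) The Cauchy–Schwarz inequality gives the first bound, and Jackson's theorem gives the second. For the third, take $k>2+n/2$ and use
$$\|f\|_{C^2}\le C\|f\|_{W^{k,2}}\le C\|f\|_{L^2}^{1/2}\|f\|_{W^{2k,2}}^{1/2}.$$
The numbers $\lambda_{j+1}^{1/2}$ and $\hat\lambda_{j+1}^{1/2}$ are the Kolmogorov $j$-widths of $B_1$ in $\|\cdot\|_\rho$ and $\|\cdot\|_m$. By the second bound they are at most $Cj^{-2}$. The covering bound is the classical one for a ball of $C^n(X)$ in the uniform norm.

(b) For $f\in\mathcal H_K$ put $w=(L_K+\lambda)^{-1}f$. The spectral theorem gives $\|f-L_Kw\|_K\le\|f\|_K$ and $\|f-L_Kw\|_\rho=\lambda\|w\|_\rho\le\lambda^{1/2}\|f\|_K$. By (a),
$$\|w\|_\rho\le\lambda^{-1/2}\|f\|_K,\qquad\|f-L_Kw\|_{C^2}\le C\lambda^{1/4}\|f\|_K.\tag{2.1}$$
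Restrictions of Schwartz functions with compactly supported Fourier transform lie in $\mathcal H_K$ and are dense in $C^2(X)$. Together with (2.1), this proves (b).

(c) Represent $v$ by $F$ with $\int|F|^2/S\le1$. For $0<a\le1$, let $v_a$ be represented by $F\mathbf 1_{\{S\ge a\}}$. Then
$$\|v-v_a\|_{C^2}\le C\Big(\int_{S<a}(1+|\zeta|)^4S\Big)^{1/2}\le Ca^{1/4}.$$
Iterating Assumption 2 gives $k\ge1$ such that $S(\zeta+\theta)\ge cS(\zeta)^k$ for every frequency $\theta$ of $\omega$. Multiplication by $e^{i\theta\cdot x}$ translates $F$, so $\|\omega v_a\|_K\le Ca^{-k/2}$. Take $a$ to be a small multiple of $\varepsilon^4$. Then apply (2.1) to $\omega v_a$, with $\lambda$ a small multiple of $\varepsilon^4a^{2k}$. □

The sample points are almost surely distinct, so $\mathbb K$ is invertible and (1.1) has a unique solution. We write
$$\xi_i=y_i-f_\rho(x_i),\qquad h=f_{\mathbf z}-f_\rho,\qquad r=\xi-h\in\mathbb R^m,\qquad u=Tr.$$
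Thus $r$ is the residual vector and $u|_{\mathbf x}=\mathbb Kr$. The optimality conditions for (1.1) are
$$2u(x_i)=\eta q|\alpha_i|^{q-1}\operatorname{sgn}\alpha_i\qquad(q>1),\tag{2.2}$$
$$|v(x_i)|\le1,\quad\alpha_iv(x_i)=|\alpha_i|,\quad\text{where }v=2u/\eta\qquad(q=1).\tag{2.3}$$
Comparison with any $f^*=\sum\alpha_i^*K_{x_i}=f_\rho+h^*$ gives
$$\|h\|_m^2+\eta\|\alpha\|_q^q\le\|h^*\|_m^2+\eta\|\alpha^*\|_q^q+2\langle\xi,h-h^*\rangle_m.\tag{2.4}$$
Comparison with zero gives $\|r\|_m^2+\eta\|\alpha\|_q^q\le M^2$. As in [1, Lemma 3], it follows that for large $m$,
$$\|h\|_K\le m^{A+1}\qquad\text{whenever }\eta\ge m^{-A}.\tag{2.5}$$

### 2.2. Estimating sample error

**Lemma 2.** *Let $0<\delta<1$ and $\tau=\log(2/\delta)$. Each of (a)–(c) holds with confidence $1-\delta/4$.*

*(a) $\|T\xi\|_K+\|L_{\mathbf x}-L_K\|_{\mathcal H_K\to\mathcal H_K}\le C\sqrt{\tau/m}$.*

*(b) For a given $\lambda>0$ and all $f\in\mathcal H_K$,*
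$$|\langle\xi,f\rangle_m|\le C\sqrt{(\lambda^{-1/2}+\tau)/m}\;\big(\|f\|_m+\sqrt\lambda\|f\|_K\big).$$

*(c) For a given $R>0$ and all $f$ with $\|f\|_K\le R$,*
$$\|\pi_M(f_\rho+f)-f_\rho\|_\rho^2\le2\|f\|_m^2+C(R/m)^{2/3}+C\tau/m.$$

*(d) In addition, if $P$ is an orthogonal projection of rank $k\geq1$ on $\mathbb R^m$ that depends only on $\mathbf x$, then*
$$\Pr\{m\|P\xi\|_m^2\le\sigma^2k/2\mid\mathbf x\}\le C/k.$$

**Proof.** (a) By [7], the mean of $m$ independent centred Hilbert space variables of norm at most $b$ has norm at most $b\sqrt{2t/m}$ with probability at least $1-2e^{-t}$. Apply this to $\xi_iK_{x_i}$, and to $K_{x_i}\otimes K_{x_i}-L_K$ in the Hilbert–Schmidt norm.

(b) Put $\Sigma=\mathbb K(\mathbb K+\lambda)^{-1}$. Then $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le\sum_j(\hat\lambda_j/\lambda)^{1/2}\le C\lambda^{-1/2}$. Given $\mathbf x$, the vector $\xi$ is sub-Gaussian with parameter $M$. By [8], with probability at least $1-e^{-t}$,
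$$\xi^\top\Sigma\xi\le M^2\big(\operatorname{tr}\Sigma+2\sqrt{t\operatorname{tr}\Sigma^2}+2t\|\Sigma\|\big).$$
Since $\|(L_{\mathbf x}+\lambda)^{-1/2}T\xi\|_K^2=\xi^\top\Sigma\xi/m$, the Cauchy–Schwarz inequality gives (b).

(c) We use the following case of an inequality from [9], restated as [1, Lemma 2]. Suppose that $0\le F\le4M^2$ for all $F\in\mathcal F$, and $\log\mathcal N_2(\mathcal F,\varepsilon)\le a/\varepsilon$ for all $\varepsilon>0$. Then with probability at least $1-e^{-t}$,
$$\mathbb EF\le\frac2m\sum_iF(x_i)+C(a/m)^{2/3}+Ct/m\qquad(F\in\mathcal F).$$
Apply this to $F=(\pi_M(f_\rho+f)-f_\rho)^2\le f^2$. Lemma 1(a) allows $a=CR$.

(d) Given $\mathbf x$, the variable $\xi^\top P\xi$ has mean at least $\sigma^2k$ and variance at most $2(2M)^4\sum_{i,j}P_{ij}^2=32M^4k$. Apply Chebyshev's inequality. □

The next lemma transfers lower bounds from the sample to $\rho_X$, in spite of the projection.

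**Lemma 3.** *W.h.p., every $f$ with $\|f\|_K\le m^{A+1}$ satisfies*
$$\|f\|_m\le2\|f\|_\rho+1/m,\qquad\|f\|_\rho\le2\|f\|_m+1/m.\tag{2.6}$$
*Moreover, w.h.p.,*
$$\sqrt{\mathcal R_m}\ge\min\Big\{m^{-1/4},\ \tfrac12\Big(\inf_{\eta>0}\|h\|_m-\tfrac1m\Big)\Big\}.\tag{2.7}$$

**Proof.** Let $D=\lceil m^{1/(8n)}\rceil$. By Lemma 1(a), for large $m$ each such $f$ is uniformly within $1/(3m)$ of some $p\in\Pi_D$. Comparison with Legendre polynomials shows that an $L^2_{\rho_X}$-orthonormal basis $(p_k)$ of $\Pi_D$ satisfies $\sum_kp_k^2\le CD^{2n}$. Its empirical Gram matrix $G$ therefore obeys
$$\mathbb E\|G-I\|_{HS}^2\le CD^{4n}/m\to0.$$
So w.h.p. $\frac12\|p\|_\rho\le\|p\|_m\le2\|p\|_\rho$ on $\Pi_D$, which yields (2.6).

Assumption 1 gives $f_\rho^2\le M^2-\sigma^2$, so $g_0=M-\|f_\rho\|_\infty>0$. Let $\eta\ge m^{-A}$, so that (2.5) applies. If $\|h\|_\infty\le g_0$, the projection is inactive and (2.6) gives the second term in (2.7).

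Otherwise, let $p$ approximate $h$ as above. By Markov's inequality for polynomials, $|p|\ge\|p\|_\infty/2$ on a set of measure at least $cD^{-2n}$. On this set, for large $m$,
$$|\pi_M(f_{\mathbf z})-f_\rho|\ge\min\{|h|,g_0\}\ge g_0/3.$$
The squared error is then at least $cm^{-1/4}\ge m^{-1/2}$. □

### 2.3. Estimating hypothesis error

In this subsection $f_\rho=\sum_{l=1}^sa_lK_{t_l}$ is a finite expansion. Its centres are almost surely not sample points. We measure the discrepancy by
$$\omega_t(x)=\sum_{k\in J(t)}\sin|x^k-t^k|+\sum_{k\notin J(t)}\sin^2(x^k-t^k),\qquad\omega=\prod_{l=1}^s\omega_{t_l}.$$
For $k\in J(t)$ the sign of $x^k-t^k$ does not change on $X$. Hence $\omega$ agrees on $X$ with a trigonometric polynomial. It vanishes at the centres, and
$$\omega(x)\ge c\min_l|x-t_l|^2,\qquad\rho_X\{\omega_t\le b\}\le Cb^{d(t)/2}\quad(b>0).\tag{2.8}$$

Define
$$\nu(\phi)=\sum_i\alpha_i\phi(x_i)-\sum_la_l\phi(t_l),\qquad W=\sum_i|\alpha_i|\,\omega(x_i).$$
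Then $\nu(\phi)=\langle h,\phi\rangle_K$ for $\phi\in\mathcal H_K$, and $\nu(L_Kw)=\langle h,w\rangle_\rho$. The next lemma is a version of the dual certificate argument of super-resolution [10–12]. It holds for arbitrary points $x_i\in X$ and coefficients $\alpha_i$.

**Lemma 4.** *There is $C_1\ge1$ such that*
$$|\nu(\phi)|\le C_1\|\phi\|_{C^2}(W+\|h\|_\rho)\qquad(\phi\in C^2(X)).\tag{2.9}$$
*Furthermore,*
$$\|\alpha\|_1-\|a\|_1\ge c\|h\|_K-C\|h\|_\rho.\tag{2.10}$$

**Proof.** Consider the map sending $\phi\in C^2(X)$ to its values and gradients at the centres. It is continuous and onto $\mathbb R^{s(n+1)}$. By Lemma 1(b), it remains onto when restricted to the range of $L_K$. Hence there is a linear map $\phi\mapsto w_\phi$, with $\|w_\phi\|_\rho\le C\|\phi\|_{C^2}$, such that $\phi-L_Kw_\phi$ and its gradient vanish at every centre. Taylor's formula and (2.8) give
$$|\phi-L_Kw_\phi|\le C\|\phi\|_{C^2}\,\omega.\tag{2.11}$$
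Since $\nu(\phi)=\nu(\phi-L_Kw_\phi)+\langle h,w_\phi\rangle_\rho$, we obtain (2.9). Taking $\phi=h$ gives $\|h\|_K\le C(W+\|h\|_\rho)$.

Choose a smooth $\chi$ with $|\chi|\le1$ and $\chi(t_l)=\operatorname{sgn}a_l$. Put $c_1=1/(2\|\omega\|_\infty)$ and $\phi=\chi\cdot(1-2c_1\omega)$. By Lemma 1(b), choose $w'$ so that $e=\phi-L_Kw'$ is small enough in $C^2$ for (2.11) to give $|e-L_Kw_e|\le c_1\omega$. Then $\psi=L_K(w'+w_e)$ satisfies
$$|\psi|\le1-c_1\omega,\qquad\psi(t_l)=\operatorname{sgn}a_l.$$
Therefore
$$\|\alpha\|_1-c_1W\ge\sum_i\alpha_i\psi(x_i)=\|a\|_1+\nu(\psi)\ge\|a\|_1-C\|h\|_\rho.$$
Combining this with the bound on $\|h\|_K$ proves (2.10). □

**Proposition 1.** *Let $d(f_\rho)\le4$, $\tau=\log(2/\delta)$ and $\Delta=\sqrt{\tau/m}$. Suppose that $\Delta$ is below a suitable positive constant. With confidence $1-\delta/4$, there is $f^*=\sum\alpha_i^*K_{x_i}$ with*
$$\|\alpha^*\|_1\le\|a\|_1,\qquad\|f^*-f_\rho\|_K\le C\Delta.$$

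**Proof.** Let $b=C_2\Delta$. For a centre $t$ and signs $(\varsigma_k)_{k\notin J(t)}$, consider the box of points $x\in X$ with
$$|x^k-t^k|\le b\quad(k\in J(t)),\qquad0\le\varsigma_k(x^k-t^k)\le\sqrt b\quad(k\notin J(t)).$$
For small $\Delta$ its volume is $b^{d(t)/2}\ge b^2$. The probability that some such box contains no sample point is at most $s2^n\exp(-cC_2^2\tau)$. This is at most $\delta/4$ if $C_2$ is large.

A finite set meeting every closed orthant has the origin in its convex hull. So there are convex weights $\theta_i$ on the sample points in the boxes around $t$ with $\sum\theta_i(x_i^k-t^k)=0$ for all $k\notin J(t)$. Taylor's formula gives
$$\Big|\sum_i\theta_i\phi(x_i)-\phi(t)\Big|\le Cb\|\phi\|_{C^2}.$$
By duality and Lemma 1(a), $\|\sum\theta_iK_{x_i}-K_t\|_K\le Cb$. Multiply by $a_l$ and sum over the centres. □

### 2.4. Lower bounds for the empirical error

The bounds in this subsection hold for all $\eta>0$ simultaneously. The idea is that an accurate fit forces the residual to be almost orthogonal to a large subspace determined by $\mathbf x$. On that subspace the estimator reproduces the noise.

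For $0<\gamma<1/4$, put
$$\epsilon=m^{-1/2+\gamma},\qquad B=m^{3\gamma},$$
and call $\eta$ *accurate* if $\|h\|_m\le\epsilon$. By Lemma 2(a), w.h.p. every accurate $\eta$ satisfies
$$\|u\|_K\le\|T\xi\|_K+\kappa\|h\|_m\le C\epsilon.\tag{2.12}$$

**Proposition 2.** *Suppose there is $v_*\in\mathbb R^m$, depending only on $\mathbf x$, such that w.h.p. every accurate $\eta$ satisfies*
$$\inf_{\theta\in\mathbb R}\|u-\theta v_*\|_m\le m^{-1/2-\gamma}.\tag{2.13}$$
*Then w.h.p.*
$$\inf_{\eta>0}\|h\|_m^2\ge\frac{\sigma^2N(m^{-\gamma})}{4m}.\tag{2.14}$$

**Proof.** Let $N=N(m^{-\gamma})$. Then $N\to\infty$ and $N\le\kappa^2m^\gamma$. For large $m$, parameters that are not accurate therefore satisfy the bound automatically.

By Lemma 2(a) and Weyl's inequality, w.h.p. $\hat\lambda_N\ge m^{-\gamma}/2$. In the span of the $N$ leading eigenvectors of $\mathbb K$, consider the subspace of vectors $e$ with $\langle\mathbb K^{-1}e,v_*\rangle_m=0$. Its orthogonal projection $P$ depends only on $\mathbf x$ and has rank at least $N-1$. For accurate $\eta$ and such $e$, (2.13) gives
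$$|\langle r,e\rangle_m|=|\langle u,\mathbb K^{-1}e\rangle_m|\le2m^{-1/2}\|e\|_m.$$
By Lemma 2(d), w.h.p. all accurate $\eta$ satisfy
$$\|h\|_m\ge\|P\xi\|_m-\|Pr\|_m\ge\frac{\sigma\sqrt{(N-1)/2}-2}{\sqrt m}\ge\frac\sigma2\sqrt{\frac Nm}.\qquad\square$$

For $q>1$, condition (2.13) follows from uniform convexity.

**Proposition 3.** *If $1<q\le2$, then (2.14) holds w.h.p. with $\gamma=(q-1)/(25q)$.*

**Proof.** Put $q'=q/(q-1)\ge2$ and $\Phi(t)=|t|^{q'-2}t$. Let $\mathcal V$ be the set of $v\in\mathcal H_K$ such that
$$\|v\|_{q',m}=1,\qquad\|v\|_K\le B,\qquad\|\theta T\Phi(v)-f_\rho\|_m\le\epsilon\ \text{ for some }\theta>0.$$
This set depends only on $\mathbf x$. We show that its diameter is small.

W.h.p. $\|f_\rho\|_m-\epsilon\ge c$. Since $\|\Phi(v)\|_{q,m}=1$, every $\theta$ occurring above is then at least $c/\kappa^2$. Take $v,\tilde v\in\mathcal V$, with corresponding functions $f=\theta T\Phi(v)$ and $\tilde f=\tilde\theta T\Phi(\tilde v)$. The inequalities of Hölder and Clarkson give
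$$\frac{1+\langle\Phi(v),\tilde v\rangle_m}2\le\Big\|\frac{v+\tilde v}2\Big\|_{q',m}\le1-\frac1{q'}\Big\|\frac{v-\tilde v}2\Big\|_{q',m}^{q'}.$$
The same holds with $v$ and $\tilde v$ exchanged. Hence
$$\langle f-\tilde f,v-\tilde v\rangle_K=\theta\big(1-\langle\Phi(v),\tilde v\rangle_m\big)+\tilde\theta\big(1-\langle\Phi(\tilde v),v\rangle_m\big)\ge c(\theta+\tilde\theta)\|v-\tilde v\|_m^{q'}.$$
The left side is at most $2B\|f-\tilde f\|_K$, and
$$\|f-\tilde f\|_K^2=\langle\theta\Phi(v)-\tilde\theta\Phi(\tilde v),f-\tilde f\rangle_m\le2\epsilon(\theta+\tilde\theta)(\kappa B)^{q'-1}.$$
Thus $\|v-\tilde v\|_m^{q'}\le CB^{(q'+1)/2}\epsilon^{1/2}$, and so
$$\|v-\tilde v\|_m\le CB\epsilon^{1/(2q')}.$$
Let $v_*$ be any element of $\mathcal V$, or zero if $\mathcal V$ is empty.

Now let $\eta$ be accurate. Then $\alpha\ne0$, so by (2.2) we may define $v=u/\|u\|_{q',m}$, and $f_{\mathbf z}$ is a positive multiple of $T\Phi(v)$. If $\|v\|_K>B$, then (2.12) gives
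$$\|u\|_m\le\|u\|_{q',m}\le C\epsilon/B=Cm^{-1/2-2\gamma}.$$
Otherwise $v\in\mathcal V$, and
$$\inf_\theta\|u-\theta v_*\|_m\le\|u\|_{q',m}\|v-v_*\|_m\le CB\epsilon^{1+1/(2q')}\le Cm^{-1/2-2\gamma}.$$
The last step uses $\gamma=1/(25q')\le1/50$, which gives $(1/2-\gamma)/(2q')\ge6\gamma$. In both cases (2.13) holds for large $m$. □

For $q=1$ we work with $v=2u/\eta$. By (2.3), $\|\alpha\|_1=\langle f_{\mathbf z},v\rangle_K$. Also $\|f_{\mathbf z}\|_K^2=\sum\alpha_if_{\mathbf z}(x_i)$ and $\|f_{\mathbf z}\|_m\le2M$. Hence, for every $\eta>0$,
$$\|\alpha\|_1\le\|v\|_K\|f_{\mathbf z}\|_K,\qquad\|f_{\mathbf z}\|_K\le\|v\|_K\max_i|f_{\mathbf z}(x_i)|\le2M\sqrt m\,\|v\|_K.\tag{2.15}$$

**Proposition 4.** *If $q=1$ and $5\le d(f_\rho)<\infty$, then (2.14) holds w.h.p. for some $\gamma\in(0,1/4)$.*

**Proof.** Use the notation of Section 2.3, with $d(t_1)\ge5$. Choose $\gamma$ with $(3b_\omega+4)\gamma<1/20$. By (2.8) and a union bound, w.h.p.
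$$\min_i\omega_{t_1}(x_i)\ge m^{-9/20}.\tag{2.16}$$

We claim that w.h.p. no accurate $\eta$ has $\|v\|_K\le B$. Suppose one does. By (2.15) and (2.6), $\|h\|_\rho\le3\epsilon$. Since $\omega$ vanishes at the centres, (2.3) gives the identity
$$W=\nu(\omega v).$$
Lemma 1(c), applied to $v/B$, provides $w$ with $\|\omega v-L_Kw\|_{C^2}\le1/(2C_1)$ and $\|w\|_\rho\le CB^{b_\omega+1}$. By (2.9),
$$W\le\|w\|_\rho\|h\|_\rho+\tfrac12(W+\|h\|_\rho).$$
Consequently
$$W\le CB^{b_\omega+1}\epsilon=o(m^{-9/20}).\tag{2.17}$$

Fix a smooth $\chi$ with $0\le\chi\le1$ and $\chi(t_1)=1$, whose support avoids the other centres. By (2.9) and (2.17), $\nu(\chi)=o(1)$. So $\sum|\alpha_i|\chi(x_i)\ge|a_1|/2$ for large $m$. Since $\omega\ge c\chi\omega_{t_1}$, (2.16) gives $W\ge cm^{-9/20}$. This contradicts (2.17) and proves the claim.

Thus w.h.p. every accurate $\eta$ satisfies
$$\|u\|_m\le\eta/2=\|u\|_K/\|v\|_K\le C\epsilon/B.$$
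Apply Proposition 2 with $v_*=0$. □

**Proposition 5.** *If $q=1$ and $d(f_\rho)=\infty$, then $m\inf_{\eta>0}\|h\|_m^2\to\infty$ in probability.*

**Proof.** By Lemma 1(b), at most one finite signed measure $\mu$ on $X$ satisfies $f_\rho=\int K_x\,d\mu$. If it exists, then one of its parts $\mu^+,\mu^-$ has infinite support. Fix $k\ge2$ and choose distinct points $t_1,\dots,t_k$ in that support. If $\mu$ does not exist, choose any $k$ distinct points.

Let $G_m$ be the event that (2.6) holds and every point of $X$ is within $m^{-1/(2n)}$ of the sample. Then $\Pr G_m\to1$. We claim that there are numbers $\theta_m\to0$ such that, on $G_m$,
$$\max_l|u(t_l)-u(t_1)|\le\theta_m\|u\|_K\qquad\text{whenever }\|h\|_m\le m^{-1/4}.\tag{2.18}$$

If not, there is a sequence of such samples and parameters, with $m\to\infty$, along which $\max_l|v(t_l)-v(t_1)|/\|v\|_K$ stays above a positive constant. By (2.3) and Lemma 1(a),
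$$\|v\|_\infty\le1+Cm^{-1/(2n)}\|v\|_K.\tag{2.19}$$
Hence $\|v\|_K$ is bounded along the sequence. By (2.15) and (2.6), $\|h\|_\rho\to0$. Moreover, (2.15) and Lemma 1(a) give
$$\|f_{\mathbf z}\|_K\le C\|v\|_K\|f_{\mathbf z}\|_\rho^{1/2}\|f_{\mathbf z}\|_K^{1/2}.$$
So $\|f_{\mathbf z}\|_K$ and $\|\alpha\|_1$ are bounded as well.

Pass to a subsequence along which $\sum\alpha_i\delta_{x_i}$ converges weak-* and $v$ converges uniformly to some $v_\infty$. The limit measure represents $f_\rho$, so $\mu$ exists and equals it. By (2.19), $|v_\infty|\le1$, while
$$\int v_\infty\,d\mu=\lim\|\alpha\|_1\ge|\mu|(X).$$
Therefore $v_\infty=\pm1$ on the support of $\mu^\pm$. It follows that $v(t_l)-v(t_1)\to0$ for each $l$, and that $\liminf\|v\|_K\ge1/\kappa$. This contradiction proves (2.18).

Let $P$ project onto the sample values of the functions $\sum_lc_lK_{t_l}$ with $\sum c_l=0$. The empirical Gram matrix of $K_{t_1},\dots,K_{t_k}$ converges in probability to a positive definite matrix. So w.h.p. $P$ has rank $k-1$. Since $\langle r,K_t\rangle_m=u(t)$, w.h.p. we also have
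$$\|Pr\|_m\le C_k\max_l|u(t_l)-u(t_1)|\qquad\text{for all }\eta.$$

Fix $L>0$. If $\|h\|_m\le L/\sqrt m$, then $\sqrt m\|u\|_K\le\sqrt m\|T\xi\|_K+\kappa L$, and the right side is bounded in probability. By (2.18), w.h.p. every such $\eta$ has $\|Pr\|_m\le1/\sqrt m$. The existence of such an $\eta$ then forces $\|P\xi\|_m\le(L+1)/\sqrt m$. For large $k$, Lemma 2(d) gives
$$\limsup_{m\to\infty}\Pr\Big\{\inf_{\eta>0}\|h\|_m<L/\sqrt m\Big\}\le\frac C{k-1}.$$
Let $k\to\infty$. □

## 3. Deriving learning rates

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $1\le q\le2$ and $A\ge2$.*

*(a) If $q=1$ and $d(f_\rho)\le4$, take $\eta=m^{-1/2}$. For all $m$ and $0<\delta<1$, with confidence $1-\delta$,*
$$\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le C\log(2/\delta)/m.$$

*(b) In every other case, $m\mathcal R_m\to\infty$ in probability.*

*(c) If $q>1$, or if $q=1$ and $5\le d(f_\rho)<\infty$, there is $\gamma>0$ such that w.h.p.*
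$$\mathcal R_m\ge\frac{\sigma^2N(m^{-\gamma})}{20m}.$$

*(d) In all cases, with $\eta=m^{-2}$, the ratio $m\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2/N(m^{-8})$ is bounded in probability as $m\to\infty$.*

*(e) In all cases, $\liminf_m\Pr\{\mathcal R_m\ge c/m\}\ge1/3$ for some $c>0$. In particular the order in (a) cannot be improved.*

**Proof.** (a) Put $\tau=\log(2/\delta)\ge\log2$ and $\Delta=\sqrt{\tau/m}$. The error never exceeds $4M^2$, so we may assume that $\Delta$ is below any fixed positive constant. We work on the four events of Lemma 2(a)–(c) and Proposition 1, with deterministic $\lambda$ and $R$ chosen below.

Lemma 2(a) gives $\|h\|_\rho^2\le\|h\|_m^2+C\Delta\|h\|_K^2$. For small $\Delta$, (2.10) therefore yields a constant $c_2>0$ with
$$\|\alpha\|_1-\|a\|_1\ge c_2\|h\|_K-C\|h\|_m.$$
In Lemma 2(b) take $\lambda=\theta^2/\tau$ with $0<\theta<1$. Then $\lambda(\lambda^{-1/2}+\tau)\le3\theta$. Fixing $\theta$ small enough, we get
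$$2\langle\xi,h\rangle_m\le C\Delta\|h\|_m+\tfrac12c_2\eta\|h\|_K.$$
The function $f^*$ of Proposition 1 satisfies
$$\|h^*\|_m^2+2|\langle\xi,h^*\rangle_m|\le\kappa^2\|h^*\|_K^2+2\|T\xi\|_K\|h^*\|_K\le C\Delta^2.$$
Insert these three estimates into (2.4), and use $\|\alpha^*\|_1\le\|a\|_1$ and $\eta\le C\Delta$. We obtain
$$\|h\|_m^2+\tfrac12c_2\eta\|h\|_K\le C\Delta\|h\|_m+C\Delta^2.$$
Hence $\|h\|_m\le C\Delta$ and $\|h\|_K\le R:=C\tau/\sqrt m$. Since $(R/m)^{2/3}\le C\tau/m$, Lemma 2(c) proves (a).

(b), (c) Combine Propositions 3–5 with (2.7), recalling that $N(m^{-\gamma})\to\infty$ and $N(m^{-\gamma})\le\kappa^2m^{1/4}$.

(d) Following the stepping stone idea used in [1], we compare with a kernel ridge solution, here for noiseless data. Put $g^*=(\mathbb K+m^{-1})^{-1}T^*f_\rho$ and $f^*=Tg^*$. The spectral theorem gives $\|g^*\|_m\le\sqrt m\|f_\rho\|_K$. Hence
$$\|h^*\|_m=\|g^*\|_m/m\le Cm^{-1/2},\qquad\eta\|\alpha^*\|_q^q\le m^{-2}m^{1-q}\|g^*\|_m^q\le Cm^{-3/2}.$$
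Also $f_{\mathbf z}=Tg$ with $g=m\alpha$, and $\|g\|_m\le\sqrt m\|\alpha\|_q\le Cm^{5/2}$.

Let $P$ be the spectral projection of $\mathbb K$ for the eigenvalues above $m^{-4}$. Then $\|(I-P)(h-h^*)\|_m\le Cm^{-3/2}$. By (2.4),
$$\|h\|_m^2\le C/m+2\|P\xi\|_m\|h-h^*\|_m,\qquad\text{so}\qquad\|h\|_m^2\le C\|P\xi\|_m^2+C/m.$$

Put $N=N(m^{-8})$, and let $Q$ project $\mathcal H_K$ onto the $N$ leading eigenfunctions of $L_K$. Ky Fan's principle gives $\sum_{j>N}\hat\lambda_j\le\operatorname{tr}((I-Q)L_{\mathbf x})$. Consequently
$$\mathbb E\operatorname{rank}P\le N+m^4\sum_{j>N}\lambda_j\le N+\sum_j\lambda_j^{1/2}\le N+C.$$
Thus $\mathbb E\|h\|_m^2\le C(N+1)/m$. Markov's inequality, (2.5) and (2.6) prove (d), because the projection does not increase the error.

(e) By (2.2) or (2.3), $\langle r,f_{\mathbf z}\rangle_m=\sum\alpha_iu(x_i)\ge0$. Expanding $\langle\xi-h,f_\rho+h\rangle_m\ge0$ gives, for every $\eta>0$,
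$$-\langle\xi,f_\rho\rangle_m\le\langle\xi-f_\rho,h\rangle_m\le3M\|h\|_m.$$
The variable $\sqrt m\langle\xi,f_\rho\rangle_m$ converges in law to a nondegenerate centred normal variable. Now apply (2.7). □

It remains to count the eigenvalues of the Gaussian kernel. The estimate is standard, and we include the short argument.

**Proof of Theorem 1.** By [17], the functions
$$e_{\mathbf k}(x)=\big((2\beta)^{|\mathbf k|}/\mathbf k!\big)^{1/2}x^{\mathbf k}e^{-\beta|x|^2},\qquad\mathbf k\in\mathbb N_0^n,$$
form an orthonormal basis of $\mathcal H_K$. For $D\ge1$, let $V_D$ be the span of those with $|\mathbf k|\le D$. Its dimension is $N_D=\binom{n+D}n$. If $f\perp V_D$, then
$$\|f\|_\infty^2\le\|f\|_K^2\sum_{j>D}\frac{(2\beta n)^j}{j!}\le\frac{C^D}{D!}\|f\|_K^2.$$
If $f=pe^{-\beta|x|^2}\in V_D$, expansion in Legendre polynomials bounds the monomial coefficients of $p$ by $C^D\|p\|_{L^2(X)}$. Hence $\|f\|_K^2\le C^DD!\,\|f\|_\rho^2$. The min–max principle now gives
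$$\lambda_{N_D}\ge C^{-D}/D!,\qquad\lambda_{N_D+1}\le C^D/D!.$$
Therefore $N(m^{-\gamma})\asymp(\log m/\log\log m)^n$ for every fixed $\gamma>0$. Theorem 1 follows from Theorem 2(a)–(d). □

## 4. Comparison and discussion

**Coefficient regularization.** Under Assumptions 1 and 2, Theorem 2 decides for every $q\in[1,2]$ and every $f_\rho$ whether the $\varepsilon$ in (1.2) can be removed. We know of no earlier $O(m^{-1})$ bound for (1.1) with a kernel of infinite rank and noisy data, and of no earlier lower bound exhibiting a critical dimension for it.

The results of Lin et al. [5,6] show that $q$ need not affect almost optimal rates over a class of regression functions. Theorem 1 shows that $q$ does affect the exact rate for an individual function, even with a Gaussian kernel. If $d(f_\rho)\le4$, every $q\in(1,2]$ loses the factor $(\log m/\log\log m)^n$ against $q=1$.

For other smooth kernels the loss exceeds every power of $\log m$.

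**Example 1.** For $a>0$, the function $S(\zeta)=\exp(-\log^{1+a}(e+|\zeta|))$ satisfies Assumption 2. Let $\chi$ be positive on $X$, with smooth Fourier transform supported in the unit ball. For a 1-periodic trigonometric polynomial $p$ of degree at most $D$ in each variable, Parseval's identity gives
$$\|\chi p\|_\rho^2\ge c\|\chi p\|_K^2\min_{|\zeta|\le CD}S(\zeta).$$
So $\lambda_{D^n}\ge c\exp(-\log^{1+a}(CD))$. In the cases of Theorem 2(c) it follows that w.h.p.
$$m\mathcal R_m\ge\exp\big(c(\log m)^{1/(1+a)}\big).$$

**Saturation.** Li, Zhang and Lin [15] proved a saturation lower bound for kernel ridge regression. Dicker, Foster and Hsu [16] showed that kernel principal component regression attains the rate $1/m$ on finite sums of eigenfunctions. These estimators are linear in the outputs, as is (1.1) for $q=2$. Proposition 3 covers the nonlinear range $1<q<2$ with oracle tuning. The general principle that weak regularization forces a convex estimator to fit the noise appears in Bellec's noise barrier [14].

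**Sparse deconvolution.** When the centres can move freely, prediction bounds that are parametric up to logarithms are known for finite expansions. See Tang, Bhaskar and Recht [11] and Butucea, Delmas, Dutfoy and Hardy [12]. Lemma 4 follows their certificate method. Duval and Peyré [13] analysed $l^1$-regularization on fine one-dimensional grids, where a spike is represented by neighbouring grid points. Proposition 1 uses the same idea.

In (1.1), the sample size fixes both the noise level $m^{-1/2}$ and the precision $m^{-2/d(t)}$ with which a convex combination of nearby sections represents $K_t$. The two agree at $d(t)=4$. Signed combinations can approximate $K_t$ much more precisely, so approximation theory alone gives no lower bound. Proposition 4 shows that the $l^1$ scheme cannot exploit them without fitting the noise.

**Remark 1.** The obstruction for $q=1$ and $5\le d=d(f_\rho)<\infty$ comes from the number of centres. Add independent unlabelled draws from $\rho_X$ as further centres, making $m'\ge m$ in total.

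- If $m'\ge m^{d/4}$, the boxes in Proposition 1 are again occupied, because $m'b^{d/2}\ge C_2^2\tau$. The proof of Theorem 2(a) then applies unchanged.
- If $m'\le m^{d/4-\varepsilon}$ for some $\varepsilon>0$, then (2.16) holds over all centres, for a $t_1$ with $d(t_1)=d$, with $m^{-1/2+\varepsilon/d}$ on the right. Take $\gamma$ smaller, restrict to $\eta\ge m^{-A}$, and use $\|f_{\mathbf z}\|_K\le\kappa M^2/\eta$ in place of (2.15). The proof of Theorem 2(c) then applies.

Thus $d/4$ is the critical exponent for the number of random centres.

Two questions remain open. Our lower bounds on the empirical error hold for all $\eta>0$, but their transfer to $L^2_{\rho_X}$ uses $\eta\ge m^{-A}$, and we have not removed this restriction. Also, for $q=1$ and $d(f_\rho)=\infty$ we prove that $m\mathcal R_m$ diverges and bound it from above, but we do not determine its exact growth.
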